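# Can Efficient Attacks Extract What Parameters Reveal About Membership?

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy audits run membership inference attacks and treat their success as a measure of what a model leaks. Recent work argues that the optimal attack needs the model's parameters, but the resulting white-box attack must be told the membership of every other record. We study the standard game, in which the attacker knows $n$ candidate records but not which were used. We show that a converged model can determine its entire training set while, under the learning with errors assumption, no polynomial-time attack does much better than guessing. This holds for least squares and logistic regression trained by unmodified gradient methods, and for narrow neural networks under conditioning assumptions. For Gaussian least squares with $d$ parameters and $n^{4/5}\le d\le c_0n/\log n$, we identify the best efficient attack. Its advantage is $(2/\pi+o(1))\sqrt{d/n}$, and it only compares each record's loss with its loss under one reference model. In this setting the parameters can reveal everything, yet an efficient attacker gains nothing beyond the loss to first order.

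## 1 Introduction

A trained model can disclose which records were used to train it. Auditors measure this risk by choosing a pool of candidates, training on a random half, and asking an attack to identify that half (Carlini et al., 2022; Steinke et al., 2023). A successful attack demonstrates leakage. A failed attack is informative only if no much better attack exists, which is why optimal attacks matter for auditing.

Sablayrolles et al. (2019) showed that the loss suffices for optimal inference when the parameters follow a Gibbs distribution. Suri et al. (2024) argued that stochastic gradient descent (SGD) violates this premise, and derived a white-box Inverse Hessian Attack (IHA). IHA can far outperform loss-based attacks. However, it requires the membership of every other record, and it degrades markedly when even a tenth of the training set is withheld. Its authors leave open how large the benefit of parameter access is, and they suggest inferring many records jointly.

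There is good reason to hope that joint inference could replace leave-one-out knowledge. At convergence, the gradients of the members and of the regularizer sum to zero. An attacker with the parameters can compute every candidate's gradient, and so obtains $d$ linear equations in the $n$ unknown membership bits. The question is what can be done with these equations when $d$ is smaller than $n$.

**Contributions.** We show that the equations contain the answer and that extracting it is intractable.

- Parameters stored with enough precision determine every membership bit. For a linear model, $n/d+O(\log n)$ bits per parameter suffice (Section 3.1).
- Under learning with errors (LWE), efficient attacks on a linear model do no better than if each parameter carried $O(\log n)$ bits. The theorem also covers non-convex models whose training is well conditioned (Section 3.2).
- For Gaussian least squares, the calibrated loss is asymptotically optimal among all efficient white-box attacks, including the leading constant (Section 3.3).

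The learner uses no cryptography, and the data are drawn independently from ordinary distributions. Section 4 gives examples in which the optimal attack has accuracy tending to $1$ and every efficient attack has accuracy tending to $1/2$. We know of no earlier separation of this kind for unmodified training. Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

This section describes the inference game (Section 2.1), the models (Section 2.2), and the hardness assumption (Section 2.3). Limits are taken as $n\to\infty$, and "with high probability" means with probability $1-o(1)$. The symbols $o_P$ and $O_P$ denote bounds in probability. Logarithms are natural unless marked.

### 2.1 Membership Inference

The pool $Z=(z_1,\dots,z_n)$ consists of independent records $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$ from a distribution $\mathcal D$. The memberships $m_i$ are independent fair bits, and $s_i=2m_i-1$. A trainer receives the records with $m_i=1$ and an independent seed $\omega$, and outputs $w_{\rm out}\in\mathbb R^d$.

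Numbers are stored with $B$ fractional bits. We write $[v]_B$ for the result of independently rounding each coordinate of $v$, without bias, to a neighbouring multiple of $2^{-B}$. Sharing the rounding randomness gives

$$\mathrm{TV}([v]_B,[v']_B)\le 2^B\|v-v'\|_1. \tag{1}$$

**Definition 2.1 (Pool inference).** In the game with $K$ unknown memberships, an attack receives $[Z]_B$, $[w_{\rm out}]_B$ and $m_1,\dots,m_{n-K}$. It outputs $\hat s\in[-1,1]^n$, and its advantage is

$$\mathrm{Adv}_K=\frac1K\sum_{i>n-K}\hat s_is_i .$$

An attack is *efficient* if it is computed by randomized circuits of size polynomial in $n$.

For guesses in $\{\pm1\}$, the accuracy is $(1+\mathrm{Adv}_K)/2$. The standard game has $K=n$, and the leave-one-out setting of IHA has $K=1$. Efficient attacks may depend on $\mathcal D$ and on the training procedure. They may also invert Hessians and train polynomially many reference models.

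### 2.2 Trained Models

We consider models whose first layer is linear:

$$\ell(w,z)=\psi(Wx,y,\theta),\qquad w=(W,\theta),\qquad W\in\mathbb R^{h\times p}.$$

Generalized linear models have $h=1$ and no $\theta$. In a multilayer network, $\theta$ holds the remaining parameters. The *error signal* of record $i$ is the gradient of $\psi$ in its first argument, $\phi_i=\nabla_1\psi(Wx_i,y_i,\theta)\in\mathbb R^h$. The training objective is

$$L(w;Z,m)=\sum_i m_i\,\ell(w,z_i)+\frac\alpha2\|w\|^2 .$$

Let $w^*=w^*(Z)$ be the point that training approaches. It is a measurable function of the members and the seed. Throughout, we assume

$$n^{4/5}\le p\le d\le n,\qquad h\le p/2,\qquad 3\log_2n\le B\le n^{1/4}.$$

**Assumption 1 (Polynomial conditioning).** There is a constant $c\ge1$ such that (a) holds, and (b)–(d) hold with high probability.

(a) $\mathcal D$ has a positive density $\pi(x,y)$ with respect to Lebesgue measure on inputs times a fixed measure on labels. The number $\alpha\ge0$, the gradient $\nabla_x\log\pi$, and the derivatives of $\psi$ of orders one to three at $(Wx,y,\theta)$ are bounded by $(n+\|w\|+\|z\|)^c$.

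(b) All $\|z_i\|$ and $\|w^*\|$ are at most $n^c$, and $\|w_{\rm out}-w^*\|\le2^{-B}/n$.

(c) For every $Z'$ with the same labels and $\|Z'-Z\|_F\le n^{-c}$, the point $w^*(Z')$ is stationary for $L(\cdot;Z',m)$ with Hessian at least $n^{-c}I$. Moreover, $\|w^*(Z')-w^*(Z)\|\le n^c\|Z'-Z\|_F$.

(d) At $w^*$, the error signals of any $h$ consecutive records form a matrix with least singular value at least $n^{-c}$. So do those of the first $h$ members.

Convexity is not required. Section 4 verifies the assumption for two standard models.

### 2.3 Learning with Errors

Let $k=\lceil\sqrt n\,\rceil$. An LWE sample with secret $a\in\mathbb Z_q^k$ is a pair $(b,(\langle b,a\rangle+e)/q \bmod 1)$, where $b\in\mathbb Z_q^k$ is uniform and $e\sim\mathcal N(0,k)$.

**Assumption 2 (LWE).** Let $q\ge n^2$ be any power of two with $\log q=O(B)$. Polynomial-size circuits have negligible advantage in distinguishing polynomially many LWE samples with a uniform secret from uniform pairs.

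This follows from the worst-case hardness, against quantum circuits, of approximating standard lattice problems within $\tilde O(q\sqrt k)$ (Regev, 2009; Peikert et al., 2017). When $B=O(\log n)$, the modulus is polynomial.

We use LWE through the lossy matrices of Goldwasser et al. (2010). For $D,N\le n$, a *lossy* matrix is

$$F=(PS+E)/q \bmod 1\ \in[0,1)^{D\times N}.$$

Here $P\in\mathbb Z_q^{D\times k}$ and $S\in\mathbb Z_q^{k\times N}$ are uniform, and $E$ has independent $\mathcal N(0,k)$ entries. We call $(P,S,E)$ the *key*. Replacing one column at a time shows that a lossy $F$ is computationally indistinguishable from a uniform one. We write $\{\cdot\}$ for the entrywise fractional part.

**Lemma 2.2 (Short descriptions).** The following holds for all but an exponentially small measure of keys. Let $0<\delta\le1\le R$, let $A\in[-R,R]^{D\times N}$ satisfy $A\equiv\delta F \pmod\delta$, and let $v\in\{-1,0,1\}^N$. Then $Av$ is determined, up to $n^2/q$ per coordinate, by the key and a message from a fixed set of size at most $q^k(7nR/\delta)^D$.

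*Proof.* Except with exponentially small probability, all entries of $E$ are at most $n$ in magnitude. For some integer vector $j$,

$$Av=\delta\big(\{PSv/q\}+Ev/q+j\big),\qquad \|j\|_\infty\le nR/\delta+2.$$

The message is $(Sv \bmod q,\ j)$. ∎

Each reduction below draws a sample independent of $F$, transforms $F$ by fractional parts and affine maps with polynomially bounded coefficients, and runs the attack. By averaging, the sample can be fixed and wired into a circuit. We describe the reductions over the reals. Using $n$-bit arithmetic changes their outcomes with negligible probability, by (1) and because each entry of $F$ has density at most $q$.

## 3 Parameter Access Is Not Enough

We first show that the parameters determine the training set (Section 3.1). We then bound every efficient attack (Section 3.2) and identify the best one for least squares (Section 3.3).

### 3.1 Optimal Inference Recovers Every Record

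**Theorem 3.1 (Exact recovery).** Under Assumption 1, there is $C=C(c)$ such that, if

$$B\ge \frac n{p-h}+C\log_2 n,$$

then an exponential-time attack in the standard game recovers all of $m$ with high probability.

The proof is in Appendix B. The attack returns the largest subset of the pool for which the released parameters are nearly stationary. It follows that the Bayes-optimal score $\mathbb P(m_i=1\mid [Z]_B,[w_{\rm out}]_B)$ is within $o(1)$ of $m_i$ in expectation.

For linear models, the required precision is tight up to $O(\log n)$ bits. Under Assumption 1(b) the released weights take only $2^{d(B+O(\log n))}$ values, while $m$ is uniform on $2^n$ values and independent of the pool.

### 3.2 Limits of Efficient Membership Inference

Let $d_1=h^2+\dim\theta$, so that $d_1=1$ for generalized linear models.

**Theorem 3.2 (Hardness of membership inference).** Under Assumptions 1 and 2, there is $C=C(c)$ such that, for every $K\le n$, every efficient attack satisfies

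$$\mathrm{Adv}_K\le C\sqrt{\frac{h\,(d\log n+d_1B)}{K}}$$

with high probability. In particular, if $h$ and $\dim\theta$ are bounded, then $\mathrm{Adv}_K=O(\sqrt{d\log n/K})$.

The proof is in Appendix C. Suppose this bound is $o(1)$ for $K=n$ and Theorem 3.1 applies. Then every efficient approximation of the Bayes-optimal scores has mean absolute error at least $1/2-o(1)$, which the constant score $1/2$ already achieves.

The main obstacle is that the coefficients of the stationarity equations are gradients at $w^*$, and $w^*$ depends on the secret. A reduction therefore cannot choose these coefficients and then train. We train first and alter the data afterwards. Moving inputs within $\ker W$ preserves all activations and changes the gradients linearly. We use this freedom to write an LWE challenge into the low-order digits of the gradients while keeping the same weights stationary. A uniform challenge leaves the distribution of the game almost unchanged, whereas a lossy challenge leaves little information about $m$.

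### 3.3 Calibrated Loss Attack

By *Gaussian least squares* we mean

$$x\sim\mathcal N(0,I_d),\qquad y=\langle\beta,x\rangle+\xi,\qquad \ell(w,z)=\tfrac12(y-\langle w,x\rangle)^2,$$

with independent noise $\xi\sim\mathcal N(0,1)$, $\|\beta\|\le1$ and $\alpha=0$. Here $w^*$ is the least squares fit to the members. Let $\bar w$ be the fit to the whole pool, which requires no membership information. The *calibrated loss* is

$$\Lambda_i=\ell(\bar w,z_i)-\ell(w^*,z_i).$$

**Theorem 3.3 (Optimal efficient attack).** There is an absolute constant $c_0>0$ such that the following holds under Assumption 2. Consider Gaussian least squares with $n^{4/5}\le d\le c_0n/\log n$, and suppose $\|w_{\rm out}-w^*\|\le2^{-B}/n$ with high probability. Then every efficient attack in the standard game satisfies

$$\sum_i\hat s_i\,(s_i-\Lambda_i)=o_P(\sqrt{dn}). \tag{2}$$

Consequently,

$$\mathrm{Adv}_n\le\Big(\frac2\pi+o_P(1)\Big)\sqrt{\frac dn},$$

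and guessing the sign of the calibrated loss attains equality.

The proof is in Appendix D. Equation (2) says that, against efficient attacks, $\Lambda_i$ acts as the posterior mean of $s_i$. If an attack flags a set of records, the excess of members over non-members in that set is the sum of its calibrated losses, up to $o_P(\sqrt{dn})$. Ranking by $\Lambda_i$ is therefore optimal to first order for every fixed fraction of flagged records.

This result connects the conclusions of Sablayrolles et al. (2019) and Suri et al. (2024). Let $\bar L$ be the total loss on the pool and $\bar H$ its Hessian. Then

$$\Lambda_i=-\nabla\ell(w^*,z_i)^\top\bar H^{-1}\nabla\bar L(w^*)+\tfrac12\langle x_i,w^*-\bar w\rangle^2,$$

and the last term is of lower order on average. The best efficient attack is thus an inverse-Hessian alignment score, with the pool in place of the unknown training set. One loss query per record evaluates it.

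## 4 Examples

We now apply the theorems to standard training procedures.

### 4.1 Setup

We take $d=p=o(n)$ and consider two models. The first is Gaussian least squares. The second is logistic regression with $x\sim\mathcal N(0,I_d)$, labels in $\{\pm1\}$ drawn from a logistic model with $\|\beta\|\le1$, and $\alpha=\alpha_0n$ for a constant $\alpha_0>0$.

**Proposition 4.1.** Both models satisfy Assumption 1 when trained from zero by either of the following:

- full-batch gradient descent, with a suitable step size, for $O(B)$ steps;
- SGD on the average training objective, with learning rate $\lambda=4^{-B}n^{-4}$, for $n/\lambda$ steps.

The proof is in Appendix E. The SGD run has polynomial length when $B=O(\log n)$.

### 4.2 Results

Table 1 combines Proposition 4.1 with Theorems 3.1–3.3. Here $\varepsilon>0$ is any small constant, and $C_\varepsilon$ is a sufficiently large constant. The first regime needs LWE only with a polynomial modulus.

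| Attack | $d=\lfloor\varepsilon n/\log n\rfloor$, $B=\lceil C_\varepsilon\log n\rceil$ | $d=\lceil n^{4/5}\rceil$, $B=\lfloor n^{1/4}\rfloor$ |
|---|---|---|
| Optimal, either model | $1$ | $1$ |
| Any efficient attack, logistic regression | $O(\sqrt\varepsilon)$ | $O(n^{-1/10}\sqrt{\log n})$ |
| Best efficient attack, least squares | $(\frac2\pi+o(1))\sqrt{\varepsilon/\log n}$ | $(\frac2\pi+o(1))\,n^{-1/10}$ |

*Table 1: Advantage in the standard game, with high probability. The calibrated loss attains the last row.*

### 4.3 The Value of Leave-One-Out Knowledge

For both models, the unknown memberships solve

$$\sum_{i>n-K}m_i\phi_ix_i=-\alpha w^*-\sum_{i\le n-K}m_i\phi_ix_i .$$

If $K\le d/2$, the Gaussian matrix $(x_i)_{i>n-K}$ has least singular value at least $1$ with high probability, and all $|\phi_i|\ge n^{-c}$. Solving the system by least squares and rounding then recovers every unknown bit, provided $B\ge C\log n$ for a large constant $C$.

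If instead $K\gg d\log n$, Theorem 3.2 shows that every efficient attack has vanishing advantage. Efficient recovery therefore breaks down when the number of unknown memberships reaches the number of parameters, up to a logarithmic factor. When $d\log n=o(n)$, knowing 99% of the memberships still leaves an efficient attacker near chance on the rest. This agrees qualitatively with the degradation that Suri et al. (2024) observed for IHA, and in this regime no efficient modification of IHA can avoid it.

## 5 Conclusion

What a model reveals about its training set can be very different from what an efficient audit detects. For ordinary regression, the parameters can determine every membership while all efficient attacks remain close to chance. For Gaussian least squares, the calibrated loss is the best efficient attack to first order, even among attacks with full parameter access.

**Limitations.** The results are asymptotic, and we have not optimized constants. They require convergence to storage precision, so they do not cover noisy iterates at a large learning rate. They give no protection to overparameterized models. For neural networks, Assumption 1 remains a hypothesis. The range $d\lesssim K\lesssim d\log n$ is unresolved, and Theorem 3.3 does not address rapidly vanishing false positive rates. Finally, our comparison is with the loss of the target record, since $d$ unrestricted prediction queries would recover a linear model's parameters.

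**Broader Impact Statement.** These bounds are not a substitute for differential privacy. They assume that the data are random and that many memberships are unknown. Section 4.3 shows that a well-informed attacker can extract what an uninformed audit misses.

## A Related Work

### A.1 Membership Inference

**Single-record inference.** Sankararaman et al. (2009) and Dwork et al. (2015) studied tracing from released means, where the ratio $d/n$ governs success when the other records are unknown. Haghifam et al. (2025) proved lower bounds on the reference data an attacker needs. Dorseuil et al. (2026) characterized optimal loss tests for linear regression. These statistical analyses do not bound an attacker who knows the pool and the parameters, as Theorem 3.1 illustrates. Calibrating the loss with reference models is an established technique (Sablayrolles et al., 2019; Watson et al., 2022). Our contribution is its computational optimality.

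**Stationarity and joint inference.** Balle et al. (2022) solve the stationarity equations to reconstruct one missing record of a generalized linear model. Golbari et al. (2025) fit optimality conditions over a candidate pool, mainly with more parameters than candidates. Du et al. (2025) approximate joint inference using reference models. Theorem 3.2 limits all efficient methods of this kind when the unknown memberships sufficiently outnumber the parameters.

### A.2 Computational Hardness

Kleinberg et al. (2003) proved worst-case hardness of auditing Boolean attributes under sum queries. Bun et al. (2016) separated computational from statistical differential privacy using a cryptographic task. Lattice assumptions have also been applied to Gaussian estimation problems (Bruna et al., 2021; Gupte et al., 2024), and the latter work obtains hardness for essentially isotropic regression in the unidentifiable regime. At very high precision, lattice reduction solves discrete regression efficiently (Gamarnik and Zadik, 2018), which suggests that some upper bound on $B$ is needed.

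Several of our tools are borrowed. Lossy matrices come from Goldwasser et al. (2010), and Micciancio and Peikert (2013) used lossiness to prove hardness for modular equations with small unknowns. The change of variables in Appendix C is that of objective perturbation (Chaudhuri et al., 2011). Appendix D uses the likelihood ratio of the negatively spiked Wishart model (Bandeira et al., 2020), and a second-moment argument of the kind used for all-or-nothing transitions (Reeves et al., 2019).

## B Proof for Theorem 3.1

In Appendices B and C, the *good event* is the event in Assumption 1(b)–(d). Exponents hidden in $n^{O(1)}$ depend only on $c$. Both proofs use the following two facts.

**Kernel coordinates.** For each $w$, choose measurably a matrix $V\in\mathbb R^{p\times(p-h)}$ with orthonormal columns and $WV=0$. Put $u_i=V^\top x_i$. Changing only $u_i$ preserves $Wx_i$. It therefore preserves $\phi_i$, $\nabla_\theta L$ and $(\nabla_WL)(I-VV^\top)$. The remaining part of the gradient is

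$$(\nabla_WL)V=\sum_im_i\phi_iu_i^\top. \tag{3}$$

**Small balls.** Fix $w$, draw $j\le h$ records from $\mathcal D$, and condition on everything except their $u$-coordinates. Consider a point at which these records have norm at most $2n^c$. By Assumption 1(a), the conditional log-density is $R$-Lipschitz within distance $1/R$ of this point, for some $R=n^{O(1)}$. The density at the point is thus at most $e$ divided by the volume of a ball of radius $1/R$. Hence the set of such points in any ball of radius $\varepsilon$ has conditional probability at most

$$e\,(R\varepsilon)^{j(p-h)}. \tag{4}$$

*Proof of Theorem 3.1.* Let $(\tilde Z,\tilde w)$ be the stored pool and weights. There is $\varepsilon=n^{O(1)}2^{-B}$ such that, on the good event,

$$\|\nabla L(\tilde w;\tilde Z,m')-\nabla L(w^*;Z,m')\|\le\varepsilon\qquad\text{for all } m'\in\{0,1\}^n.$$

Among the vectors $m'$ with $\|\nabla L(\tilde w;\tilde Z,m')\|\le\varepsilon$, the attack returns one with the most ones. The true $m$ qualifies. A wrong answer $m'$ must therefore have an index $i$ with $m_i'=1$ and $m_i=0$, and must satisfy $\|\nabla L(w^*;Z,m')\|\le2\varepsilon$.

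Fix $m'$ and $i$. Condition on $m$, on $\omega$ and on all records except $z_i$. Since $m_i=0$, this fixes $w^*$ and leaves $z_i\sim\mathcal D$. Condition also on all of $z_i$ except $u_i$, which fixes $\phi_i$. The good event requires $\|\phi_i\|\ge n^{-c}$, and then (3) confines $u_i$ to a ball of radius $2n^c\varepsilon$. By (4) and a union bound, the failure probability is at most

$$o(1)+e\,n\,2^n\big(n^{O(1)}2^{-B}\big)^{p-h}.$$

This is $o(1)$ when $C$ is large enough. ∎

## C Proof for Theorem 3.2

Let $D=h(p-h)=d-d_1$. Set $\delta=n^{-C_1}$ and $\tau=2^{-B}n^{-C_2}$, where $C_1$ and $C_2$ are large constants depending on $c$. Let $q$ be the least power of two above $n^2/\tau$. We may assume $K\ge h\log n$, since the bound is otherwise trivial.

**Step 1: A density for the weights.** Fix $(m,\omega)$. Call $Z$ *admissible* if all $\|z_i\|$ and $\|w^*(Z)\|$ are at most $2n^c$, and $w^*(Z)$ is stationary with Hessian at least $n^{-c}I$.

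By Assumption 1(a), there is a fixed radius $\varrho=n^{-O(1)}\le1$ such that, for admissible $Z$, the Hessian is at least $\frac12n^{-c}I$ within distance $\varrho$ of $w^*$. By strong convexity, $\nabla L$ is injective on this ball, and its image contains the ball $\mathcal B_\tau$ of radius $\tau$ around zero.

Draw $b$ uniformly from $\mathcal B_\tau$, and let $w$ be the solution of $\nabla L(w)=b$ near $w^*$. For inadmissible $Z$, put $w=0$. On the good event $\|w-w^*\|\le2n^c\tau$. By (1), we may give the attack $[w]_B$ in place of $[w_{\rm out}]_B$ at a cost of $o(1)$ in total variation.

Changing variables from $b$ to $w$ shows that, on the admissible set, $(Z,w)$ has density

$$f(Z,w)=\frac{\prod_i\pi(z_i)}{\mathrm{vol}(\mathcal B_\tau)}\,\det\nabla^2L(w;Z,m)\;\mathbf 1\big[\|\nabla L(w;Z,m)\|\le\tau,\ \|w-w^*(Z)\|\le\varrho\big]. \tag{5}$$

From here on, $V$, $u_i$ and $\phi_i$ are evaluated at $w$.

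**Step 2: Blocks.** Let $I_0$ index the first $h$ members, and let $n_0=\lceil h\log n\rceil$. With high probability $I_0\subseteq\{1,\dots,n_0\}$, and we add this condition to the good event. Divide the indices after $\max(n_0,n-K)$ into consecutive blocks $I_1,\dots,I_N$ of size $h$, leaving fewer than $h$ indices over. Then $N\le K/h$.

Let $v_j$ be the first sign in block $j$, and write $s_i=\epsilon_iv_j$ for $i\in I_j$. Given the $\epsilon_i$ and the memberships outside $I_1,\dots,I_N$, the vector $v$ is uniform on $\{\pm1\}^N$. Indices outside these blocks contribute at most $n_0+h$ to $K\cdot\mathrm{Adv}_K$.

**Step 3: Planting a matrix.** Let $F\in[0,1)^{D\times N}$ be independent of everything so far. View each column $F_j$ as an $h\times(p-h)$ matrix, and define

$$A_j=\sum_{i\in I_j}\epsilon_i\phi_iu_i^\top,\qquad \Xi_j=\{F_j-A_j/\delta\},\qquad A_j'=A_j+\delta\,\Xi_j .$$

Then $A_j'\equiv\delta F_j\pmod\delta$.

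Let $\mathcal S$ be the event that the error signals in each of $I_0,\dots,I_N$ have least singular value at least $\frac12n^{-c}$. It contains the good event. On $\mathcal S$, for each $j\ge1$ there is a unique displacement of $(u_i)_{i\in I_j}$ that turns $A_j$ into $A'_j$. There is then a unique displacement of $(u_i)_{i\in I_0}$ that restores the original value of (3). Let $Z'$ be the resulting pool, with coordinates $u_i'$. Outside $\mathcal S$, put $Z'=Z$.

By construction $\nabla L(w;Z',m)=\nabla L(w;Z,m)$. On the good event, $\|Z'-Z\|_F\le n^{O(1)}\delta$.

**Step 4: A uniform matrix preserves the game.** If $F$ is uniform, then $\Xi$ is uniform and independent of $(Z,w,m,\omega)$. Fix $(\Xi,m,\omega)$. The map $(Z,w)\mapsto(Z',w)$ translates the $u$-coordinates by an amount that depends only on the other coordinates. It is therefore a bijection that preserves the measure underlying (5).

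On the good event, Assumption 1(c) shows that $Z'$ is admissible and that $\|w-w^*(Z')\|\le\varrho$. The gradient is unchanged. The logarithms of $\prod_i\pi(z_i)$ and of the determinant change by at most $n^{O(1)}\delta$. Hence $f(Z',w)\ge(1-1/n)f(Z,w)$, and for every set $\mathcal A$,

$$\mathbb P\big((Z',w)\in\mathcal A,\ \text{good}\big)\le(1-1/n)^{-1}\,\mathbb P\big((Z,w)\in\mathcal A\big).$$

After averaging over $(\Xi,m,\omega)$, the laws of $(Z',w,m)$ and $(Z,w,m)$ are within $o(1)$ in total variation.

**Step 5: A lossy matrix hides the memberships.** Now let $F$ be lossy. Condition on the key, on $\omega$, on the $\epsilon_i$, and on the memberships outside $I_1,\dots,I_N$. Let $O$ consist of $w$ and all of the unmodified pool $Z$ except $(u_i)_{i\in I_0}$.

Let $g$ be the density that $O$ would have if $Z\sim\mathcal D^n$ and $w$ were independent and uniform on the ball of radius $3n^c$. This density does not depend on $v$. On $\mathcal S$, equation (3) and the indicator in (5) confine $(u_i)_{i\in I_0}$ to a $D$-dimensional ball of radius $2n^c\tau$. The determinant in (5) is at most $n^{O(d)}$. Integrating out these coordinates and using (4), the density of $O$ given $v$, restricted to $\mathcal S$ and to admissible pools, is at most

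$$(3n^c/\tau)^d\cdot n^{O(d)}\cdot(n^{O(1)}\tau)^D\,g(O)=n^{O(d)}\tau^{-d_1}g(O). \tag{6}$$

The modified records outside $I_0$ are functions of $O$. Since $m_i=(1+\epsilon_iv_j)/2$ on $I_j$, the remaining coordinates satisfy

$$\sum_{i\in I_0}\phi_iu_i'^\top=(\nabla_WL)V-\frac12\sum_{j=1}^Nv_jA'_j-(\text{a function of }O).$$

The first term on the right has norm at most $\tau$. On the good event, Lemma 2.2 describes the second up to $\tau$ per coordinate, using one of $q^k(n^{O(1)}/\delta)^D$ messages. Thus $O$ and the message determine $Z'$ up to $n^{O(1)}\tau$. By (1), we may run the attack on this approximation at a cost of $o(1)$.

Fix a value of the message. If $O$ were drawn from $g$ independently of $v$, Hoeffding's inequality would give

$$\mathbb P\Big(\sum_{j=1}^Nv_j\sum_{i\in I_j}\epsilon_i\hat s_i>t\Big)\le e^{-t^2/(2hK)} .$$

Since $k\log q=O(n^{3/4})=O(d)$, the factor in (6) times the number of messages is at most $e^\Gamma$, where $\Gamma=C_3(d\log n+d_1B)$ and $C_3$ depends only on $c$. Take $t=2\sqrt{hK\Gamma}$ and sum over messages. With probability $1-e^{-\Gamma}-o(1)$, the attack applied to $(Z',w)$ has

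$$K\cdot\mathrm{Adv}_K\le t+n_0+h=O(\sqrt{hK\Gamma}).$$

**Step 6: The distinguisher.** Given $F$, construct $Z'$, run the attack, and test whether $K\cdot\mathrm{Adv}_K\le t+n_0+h$. The test passes with high probability for lossy $F$. By Assumption 2, it does so for uniform $F$. By Step 4, the same bound holds in the real game. ∎

## D Proof for Theorem 3.3

We first show that Gaussian vectors on a hyperplane determined by $m$ are useless to efficient attacks (Appendix D.1). We then show that, apart from the residuals, a least squares model reveals essentially only such vectors (Appendices D.2 and D.3). The symbol $\circ$ denotes the entrywise product, and the letters $u$ and $v$ are redefined below.

### D.1 Gaussian Vectors on a Hidden Hyperplane

Fix $\phi,\chi\in\mathbb R^n$ and $\mu\in[-1,1]^n$, and put $u=u(m)=\phi\circ m+\chi$. Let $\mathsf P_\mu$ be the product law of $m$ with $\mathbb Es_i=\mu_i$.

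**Proposition D.1.** For each constant $C_0$ there is $c_0>0$ such that the following holds under Assumption 2 when $n^{4/5}\le d\le c_0n/\log n$. Let $\nu$ be a law on $\{0,1\}^n$, and suppose that:

1. $\nu\le e^{n^{1/3}}\mathsf P_\mu$ pointwise;
2. $\sum_i(|\phi_i|+|\chi_i|)^4\le C_0n$ and $\|\mathbb E_{\mathsf P_\mu}u\|^2\le C_0d$;
3. $\min_i|\phi_i|\ge n^{-2}$, and on the support of $\nu$ both $\|u\|^2\ge n/C_0$ and $|u_1|\ge1/n$.

Draw $m\sim\nu$, and let $a^1,\dots,a^{d-1}$ be independent standard Gaussian vectors in $u(m)^\perp$. Any efficient procedure that reads these vectors rounded to $B'=O(B)$ bits and outputs $\hat s\in[-1,1]^n$ satisfies

$$\mathbb E\langle\hat s,s-\mu\rangle^2=o(dn).$$

The bound is uniform over instances and over circuits of a given polynomial size, because one may choose the worst of these for each $n$.

*Proof.* Write $v=s-\mu$. For a second membership vector $m'$, define $u'$ and $v'$ in the same way. Let $\rho$ be the cosine of the angle between $u$ and $u'$, and put $\tilde\rho=C_0\langle u,u'\rangle/n$. Then $|\rho|\le|\tilde\rho|$ on the support of $\nu^{\otimes2}$.

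Under $\mathsf P_\mu^{\otimes2}$, the variable $\tilde\rho$ is a sum of independent terms. By condition 2 and Hoeffding's lemma, it has mean $O(d/n)$ and is sub-Gaussian with variance proxy $O(1/n)$. Using condition 1, there is $c_1=c_1(C_0)>0$ such that

$$\nu^{\otimes2}(|\rho|>1/2)\le e^{-c_1n},\qquad \mathbb E_{\mathsf P_\mu^{\otimes2}}e^{2d\tilde\rho^2}\le2e^{O(d^3/n^2)} . \tag{7}$$

Say that a centered Gaussian vector has *thickness* $\sigma\in[0,1]$ if its covariance is $I-(1-\sigma^2)uu^\top/\|u\|^2$. The vectors $a^j$ have thickness zero. For $\sigma>0$, let $f_{m,\sigma}\le1/\sigma$ be the density of this law relative to $\mathcal N(0,I_n)$. A two-dimensional Gaussian integral gives

$$\kappa_{\sigma\sigma'}:=\mathbb E_{\mathcal N(0,I_n)}[f_{m,\sigma}f_{m',\sigma'}]=\big(1-(1-\sigma^2)(1-\sigma'^2)\rho^2\big)^{-1/2}\le1/\sigma . \tag{8}$$

From now on, $\sigma=n^{-2}$.

**Step 1: Thick vectors are useless even with unlimited computation.** Suppose all $d-1$ vectors have thickness $\sigma$, and let $m'$ be a fresh sample from the posterior. Write $f_m$ for the joint likelihood ratio of the vectors and $\bar f=\mathbb E_\nu f_m$. The joint density of $m$, $m'$ and the vectors is $\nu(m)\nu(m')f_mf_{m'}/\bar f$, and $\mathbb P(\bar f<n^{-2})\le n^{-2}$.

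Fix $\varepsilon>0$ and let $\mathcal A$ be the event $|\langle v,v'\rangle|>\varepsilon d$. Then

$$\mathbb P(\mathcal A)\le n^{-2}+n^2\,\mathbb E_{\nu^{\otimes2}}\big[\mathbf 1_{\mathcal A}\,\kappa_{\sigma\sigma}^{d-1}\big].$$

When $|\rho|\le1/2$, we have $\kappa_{\sigma\sigma}\le e^{\rho^2}$. Hoeffding's inequality gives $\mathsf P_\mu^{\otimes2}(\mathcal A)\le2e^{-\varepsilon^2d^2/(32n)}$. By (7), (8), condition 1 and Cauchy–Schwarz, the expectation above is at most

$$n^{2d}e^{-c_1n}+2\exp\Big(2n^{1/3}-\frac{\varepsilon^2d^2}{64n}+O(d^3/n^2)\Big).$$

For small $c_0$ this is $o(n^{-4})$, because $d^2/n\ge n^{3/5}$ and $d=o(n)$. Since $|\langle v,v'\rangle|\le4n$ and $\varepsilon$ is arbitrary, $\mathbb E\langle v,v'\rangle^2=o(d^2)$.

Let $\Psi$ be the posterior mean of $vv^\top$. Then $\mathbb E\|\Psi\|_F^2=\mathbb E\langle v,v'\rangle^2$, so every procedure satisfies

$$\mathbb E\langle\hat s,v\rangle^2=\mathbb E[\hat s^\top\Psi\hat s]\le n\,\mathbb E\|\Psi\|_F=o(dn).$$

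**Step 2: Efficient procedures cannot exploit zero thickness.** In experiment $j$, the first $j$ vectors have thickness $\sigma$ and the rest have thickness zero. We claim that for all $i,i'$, the expectation $\mathbb E[\hat s_i\hat s_{i'}v_iv_{i'}]$ changes by $O(n^{-2})$ between experiments $j-1$ and $j$. Summing over $i$, $i'$ and $j$ then changes $\mathbb E\langle\hat s,v\rangle^2$ by $O(d)$, and Step 1 finishes the proof.

*Planting.* In both experiments, we modify the vectors after the $j$th. Let $\delta=n^{-10}$, and let $q$ be the least power of two above $2^{B'}n^7$. Give each such vector $a$ its own row $(F_2,\dots,F_n)$ of a matrix $F$. Replace $a$ by $\tilde a=a+\Delta$, where

$$\Delta_l=\frac\delta{\phi_l}\Big\{F_l-\frac{\phi_la_l}\delta\Big\}\quad(l\ge2),\qquad \Delta_1=-\frac1{u_1}\sum_{l\ge2}u_l\Delta_l .$$

Then $\Delta\in u^\perp$, and conditions 2 and 3 give $\|\Delta\|=O(n^{-6})$. If $F$ is uniform, the shifts are independent of the vectors given $m$. Shifting a standard Gaussian by $\Delta$ costs at most $\|\Delta\|$ in total variation, so the total cost is $O(n^{-5})$. By Assumption 2, we may next make $F$ lossy at negligible cost.

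*Compressing.* The matrix with rows $(\phi_l\tilde a_l)_{l\ge2}$ is congruent to $\delta F$ modulo $\delta$. Its entries are at most $n$ in magnitude, except with exponentially small probability. Moreover,

$$\tilde a_1=-\frac1{u_1}\Big(\sum_{l\ge2}m_l\phi_l\tilde a_l+\sum_{l\ge2}\chi_l\tilde a_l\Big).$$

Let $O$ consist of:

- the first $j-1$ vectors;
- coordinates $2,\dots,n$ of the unmodified vectors after the $j$th;
- the key and the bit $m_1$;
- the message of Lemma 2.2 for $(m_2,\dots,m_n)$, with a default value if the lemma does not apply.

Then $O$ determines the modified vectors, up to $n^3/q$ in their first coordinates. By (1), at a cost of $O(n^{-3})$ we may regard $\hat s$ as a randomized function of $(O,a^j)$. The law of $(m,O)$ is the same in both experiments, and $a^j$ is independent of $O$ given $m$.

Each of the first $j-1$ vectors has density at most $n^2$ relative to a standard Gaussian. The retained coordinates of each later vector have relative density at most $\|u\|/|u_1|\le n^2$. There are at most $q^k(7n^{12})^d$ messages. So for large $n$, the law of $O$ given any $m$ is at most $n^{16d}$ times one fixed probability law.

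The marginal density of $O$ relative to that law is at least $n^{-2}$, except with probability $n^{-2}$. In that case Bayes' rule bounds the posterior by $\nu_O\le n^{16d+2}\nu$. For small $c_0$, (7) then gives

$$\nu_O^{\otimes2}(|\rho|>1/2)\le e^{-c_1n/2}.$$

*Thickening one vector.* In experiment $j-1$, raise the thickness of $a^j$ from zero to $\tau=2^{-B'}n^{-3}$. By (1), this costs $O(n^{-2})$. Given $O$ as above, Cauchy–Schwarz bounds the squared difference between the two experiments by

$$\big\|\mathbb E_{\nu_O}[v_iv_{i'}(f_{m,\sigma}-f_{m,\tau})]\big\|^2_{L^2(\mathcal N(0,I_n))}\le16\,\mathbb E_{\nu_O^{\otimes2}}\big|\kappa_{\sigma\sigma}-2\kappa_{\sigma\tau}+\kappa_{\tau\tau}\big| .$$

By (8), the last integrand is $O(\sigma^2)$ when $|\rho|\le1/2$, and at most $4/\tau$ otherwise. The right side is therefore $O(\sigma^2)+64\tau^{-1}e^{-c_1n/2}=O(n^{-4})$. This proves the claim. ∎

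### D.2 The Geometry of Least Squares

Let $X\in\mathbb R^{n\times d}$ hold the inputs, and let $\mathcal X$ be its column space. Put $M=\mathrm{diag}(m)$ and $\eta=\sqrt{d/n}$, and let $n_b$ count the indices with $m_i=b$. Define

$$\bar r=y-X\bar w,\qquad r=y-Xw^*,\qquad t=\bar r-r\in\mathcal X,\qquad \mathcal V=\mathcal X\cap t^\perp .$$

Then $\Lambda_i=\bar r_it_i-t_i^2/2$. The normal equations say that $\bar r$ and $Mr$ are orthogonal to $\mathcal X$. Put

$$\gamma=\langle Mr,\bar r\rangle/\|\bar r\|^2,\qquad u=Mr-\gamma\bar r .$$

The vectors $\bar r,t,u$ are mutually orthogonal, and $\mathcal V$ lies in their orthogonal complement $\mathcal E$.

Let $T\in\mathbb R^{n\times2}$ have rows $T_i=(\bar r_i,t_i/\eta)$. Let $\Sigma_b$ be the average of $T_iT_i^\top$ over the indices with $m_i=b$.

**Lemma D.2.** We have $\gamma=\frac12+O_P(\eta^2)$, and

$$\Sigma_1=\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}+o_P(\eta),\qquad \Sigma_0=\begin{pmatrix}1&-\eta\\-\eta&1\end{pmatrix}+o_P(\eta).$$

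*Proof.* Let $Q$ be an orthonormal basis of $\mathcal X$ chosen from $X$ alone, and put $J=Q^\top MQ$. The singular values of an $N\times d$ standard Gaussian matrix are $\sqrt N+O_P(\sqrt d)$, and $n_1=n/2+O_P(\sqrt n)$. Hence $\|J-\frac12I\|=O_P(\eta)$. Also,

$$\mathrm{tr}(J-\tfrac12I)=\tfrac12\sum_is_i(QQ^\top)_{ii}=O_P(\sqrt d).$$

Given $(X,m)$, we have $\bar r\sim\mathcal N(0,I-QQ^\top)$, so $Q^\top t=J^{-1}Q^\top M\bar r\sim\mathcal N(0,J^{-1}-I)$. Thus $\|Mt\|^2$ and $\|t\|^2$ have conditional means $\mathrm{tr}(I-J)$ and $\mathrm{tr}(J^{-1}-I)$, and conditional variances $O_P(d)$. Expanding around $J=\frac12I$ gives

$$\|Mt\|^2=d/2+O_P(\sqrt d),\qquad \|t\|^2=d+O_P(\sqrt d+d\eta^2).$$

Next, $\|\bar r\|^2$ and $\|Mr\|^2$ are chi-squared with $n-d$ and $n_1-d$ degrees of freedom. The normal equations give

$$\|M\bar r\|^2=\|Mr\|^2+\|Mt\|^2,\qquad \langle M\bar r,t\rangle=\|Mt\|^2=-\langle(I-M)\bar r,t\rangle,\qquad \gamma=\frac{\|Mr\|^2}{\|\bar r\|^2}.$$

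The lemma follows, because $\eta^2$ and $d^{-1/2}$ are both $o(\eta)$. ∎

**Lemma D.3.** Replacing $\mathcal V$ by a uniformly random $(d-1)$-dimensional subspace of $\mathcal E$ changes the law of $(m,T,\mathcal V)$ by $o(1)$ in total variation.

*Proof.* Fix $m$ with $d<n_1<n$, and write $\Pi$ for orthogonal projection. We first show that, given $(m,T)$, the density of $\mathcal V$ relative to the uniform law is proportional to $\det J$.

Perturb the normal equations to $\Pi_{\mathcal X}M(\bar r-t)=\tau b$, where $b$ is a standard Gaussian vector in $\mathcal X$. Define $r$ and $\mathcal V$ from this $t\in\mathcal X$ as before. The linear map $r\mapsto(\Pi_{\mathcal X^\perp}r,\Pi_{\mathcal X}Mr)$ has determinant $\det J$. So, given $\mathcal X$, the density of $r$ is a constant times

$$\exp\Big(-\frac{\|\bar r\|^2}2-\frac{\|\Pi_{\mathcal X}Mr\|^2}{2\tau^2}\Big)\det J .$$

Compare this with the law in which $r$ is standard Gaussian and independent of $\mathcal X$. Under that law, rotation invariance makes $\mathcal V$ uniform in $\mathrm{span}(\bar r,t)^\perp$ given $(\bar r,t)$. Let $u$ be the projection of $Mr$ onto this space, which agrees with the earlier definition when $\tau=0$. Since

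$$\|\Pi_{\mathcal X}Mr\|^2=\langle Mr,t\rangle^2/\|t\|^2+\|\Pi_{\mathcal V}u\|^2,$$

the perturbed conditional law of $\mathcal V$ has relative density proportional to $e^{-\|\Pi_{\mathcal V}u\|^2/(2\tau^2)}\det J$.

As $\tau\to0$, the law defined by the exponential factor alone concentrates on subspaces orthogonal to $u$. It is invariant under rotations fixing $\bar r,t,u$, so it converges weakly to the uniform law in $\mathcal E$. Up to rotation it depends only on $\|u\|/\tau$, so the convergence is locally uniform where $u\ne0$. The function $\det J$ is bounded and continuous. Almost surely the perturbed variables converge to the original ones, for which $u\neq0$ and $\det J>0$. Passing to the limit against bounded continuous test functions gives the claimed density.

It remains to show that this density is close to one. Let $\Omega$ be a uniform orthonormal $(d-1)$-frame in $\mathcal E$, take $Q=[t/\|t\|,\Omega]$, and define

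$$\varphi(\Omega)=\sum_i\log\max(\lambda_i(J),1/4),$$

where $\lambda_i(J)$ are the eigenvalues. By the Hoffman–Wielandt inequality, $\varphi$ is $8\sqrt d$-Lipschitz in Frobenius norm. An $R$-Lipschitz function of a uniform element of $SO(N)$ is sub-Gaussian with variance proxy $O(R^2/N)$ (Meckes, 2019, Chapter 5). Since $d=o(n)$, it follows that $e^{\varphi-\mathbb E\varphi}\to1$ in $L^1$.

With high probability over $(m,T)$, both $n_1/n$ and $\|Mt\|^2/\|t\|^2$ are $\frac12+o(1)$. For every unit vector $a\in\mathbb R^d$, the function $a^\top Ja$ of $\Omega$ is then $2$-Lipschitz with mean $\frac12+o(1)$. The same concentration bound, applied on a $\frac14$-net of size $9^d$, gives $\|J-\frac12I\|=o_P(1)$.

Thus $\det J=e^\varphi$ with high probability, and $0\le\det J\le e^\varphi$ always. Hence $\det J/\mathbb E\det J\to1$ in $L^1$. ∎

### D.3 Completing the Proof

By (1), we may assume $w_{\rm out}=w^*$.

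**Step 1: Rebuilding the attack's input.** Given $(m,T)$, let $a^1,\dots,a^{d-1}$ be independent standard Gaussian vectors in $u^\perp$. Project them onto $\mathrm{span}(\bar r,t)^\perp$ to form the columns of a matrix $Y$. These columns span a uniform subspace of $\mathcal E$. Put

$$Q=\big[\,t/\|t\|,\ Y(Y^\top Y)^{-1/2}\big],\quad X=QG,\quad y=X\beta+Qg+\bar r,\quad w^*=\beta+G^{-1}(g+Q^\top t). \tag{9}$$

Here $g\sim\mathcal N(0,I_d)$ and $G=U(X_0^\top X_0)^{1/2}$, where $U$ is a uniform orthogonal matrix and $X_0$ is an $n\times d$ standard Gaussian matrix, all independent.

In the real game, condition on $(m,\mathcal X,\bar r)$ and take any orthonormal basis $Q$ of $\mathcal X$. Then $(Q^\top X,Q^\top\xi)$ has the law of $(G,g)$, and the last three identities in (9) hold. By Lemma D.3, (9) therefore reproduces the joint law of $(m,T,X,y,w^*)$ up to $o(1)$ in total variation.

With high probability, $\|g\|\le n$ and the singular values of $T$, $Y$ and $G$ lie in $[1,n]$. The map (9) is then efficiently computable. It is also $n^{O(1)}$-Lipschitz in $(T,a^1,\dots,a^{d-1})$ on a neighbourhood of radius $n^{-O(1)}$.

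**Step 2: Making the posterior nearly a product.** The game is invariant under separate rotations of the member rows and the non-member rows. So, given $(m,\Sigma_0,\Sigma_1)$, the rows of $T$ with $m_i=b$ form the matrix

$$\sqrt{n_b}\,\Omega_b\Sigma_b^{1/2}, \tag{10}$$

where $\Omega_0$ and $\Omega_1$ are independent uniform orthonormal $2$-frames.

Let $\tau=2^{-B'}$, where $B'=B+\lceil C\log_2n\rceil$ for a large absolute constant $C$. Round the entries of $\Sigma_b$ to the nearest multiples of $\tau$ to obtain $\tilde\Sigma_b$. Call $\zeta=(n_1,\tilde\Sigma_0,\tilde\Sigma_1)$ the *summary* of $(m,T)$. We restrict attention to summaries that satisfy the estimates of Lemma D.2 and $|n_1-n/2|\le\frac14\sqrt{n\log n}$. These occur with high probability.

For such a $\zeta$, define an auxiliary law $\mathsf R_\zeta$ under which $m$ is uniform and the rows $T_i'\sim\mathcal N(0,\tilde\Sigma_{m_i})$ are independent. Let $\mathcal C$ be the event that $(m,T')$ has summary $\zeta$. The binomial probability of $n_1$ is at least $1/n$. Each sample covariance has a Wishart density of order $n^{3/2}$ on its rounding cell, which has volume $\tau^3$ and is centered at its mean. Therefore $\mathsf R_\zeta(\mathcal C)\ge\tau^6/n$.

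Under both $\mathsf R_\zeta(\cdot\mid\mathcal C)$ and the real law given $\zeta$, the vector $m$ is uniform among vectors with $n_1$ ones, and a representation of the form (10) holds. Couple the two laws by using the same $m$ and the same frames. Then $\|T-T'\|_F=O(\sqrt n\,\tau)$.

Under $\mathsf R_\zeta$, the posterior of $m$ given $T'$ is the product law $\mathsf P_\mu$ with

$$\mu_i=\tanh\Big(\tfrac14T_i'^\top(\tilde\Sigma_0^{-1}-\tilde\Sigma_1^{-1})T_i'+\tfrac14\log\frac{\det\tilde\Sigma_0}{\det\tilde\Sigma_1}\Big)=\tanh\Big(\eta\,T'_{i1}T'_{i2}+o(\eta)(1+\|T'_i\|^2)\Big). \tag{11}$$

In the coupling, the law of $m$ given $(\zeta,T')$ is therefore $\nu=\mathsf P_\mu(\cdot\mid\mathcal C)$. Under $\mathsf R_\zeta(\cdot\mid\mathcal C)$, the inequality $\mathsf R_\zeta(\mathcal C\mid T')\ge\mathsf R_\zeta(\mathcal C)/n$ fails with probability at most $1/n$. So with high probability,

$$\nu\le n^2\tau^{-6}\,\mathsf P_\mu\le e^{n^{1/3}}\mathsf P_\mu .$$

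This is condition 1 of Proposition D.1.

**Step 3: The remaining conditions.** Define $\bar r'$ and $t'$ by $T'_i=(\bar r_i',t_i'/\eta)$. The number $\gamma$ is a smooth function of $(n_1,\Sigma_0,\Sigma_1)$:

$$\gamma=\frac{n_1\big((\Sigma_1)_{11}-\eta(\Sigma_1)_{12}\big)}{n_1(\Sigma_1)_{11}+n_0(\Sigma_0)_{11}} .$$

Let $\tilde\gamma$ be its value at $\zeta$, and put $\phi=\bar r'-t'$ and $\chi=-\tilde\gamma\bar r'$. These vectors are functions of $(\zeta,T')$, and $\tilde u=\phi\circ m+\chi$ is within $n^{O(1)}\tau$ of $u$.

Realize the frames in (10) by orthonormalizing Gaussian matrices. Then $T_i'=(I+o_P(1))g_i$ for independent $g_i\sim\mathcal N(0,I_2)$, where the matrix factor depends on $i$ only through $m_i$. By the law of large numbers, each fixed empirical absolute moment of the rows converges to its Gaussian value.

This proves the first part of condition 2. The second part follows from (11), Lemma D.2 and the identity

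$$\mathbb E_{\mathsf P_\mu}\tilde u=\tfrac12\,\phi\circ\mu+(\tfrac12-\tilde\gamma)\,\bar r'-\tfrac12\,t',$$

in which each term has squared norm $O(d)$ with high probability.

For condition 3, every $m$ in the support of $\nu$ gives the summary $\zeta$, and hence $\|\tilde u\|^2=(\frac14+o(1))n$. Each $\phi_i$, and each of the two possible values of $\tilde u_1$, is a linear form in one row of $T'$ whose coefficient vector has norm at least $1/3$. By (10), such a form has bounded density. A union bound gives the required lower bounds with probability $1-O(1/n)$.

All three conditions therefore hold with high probability, with an absolute constant $C_0$.

**Step 4: Conclusion.** Generate the vectors $a^j$ by projecting independent standard Gaussian vectors onto $u^\perp$. Let $\tilde a^j$ be the projections of the same vectors onto $\tilde u^\perp$. Given $(\zeta,T')$, the pair $(m,\tilde a)$ has exactly the law in Proposition D.1.

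Evaluate (9) at $(T',[\tilde a]_{B'})$ in place of $(T,a)$. With high probability, the result changes by at most $n^{O(1)}\tau$. By (1), the rounded input to the attack can be coupled to be unchanged with high probability.

With $(T',G,g)$ wired in, this evaluation followed by the attack is an efficient procedure that reads $[\tilde a]_{B'}$. Proposition D.1 and Markov's inequality give

$$\langle\hat s,s-\mu\rangle=o_P(\sqrt{dn}).$$

Now use (11), the inequality $|\tanh x-x|\le|x|^3$, the formula $\Lambda_i=\eta T_{i1}T_{i2}-\eta^2T_{i2}^2/2$, and the convergence of empirical moments. Since $\eta n=\sqrt{dn}$, and the product of two independent standard Gaussians has mean absolute value $2/\pi$,

$$\|\mu-\Lambda\|_1=o_P(\sqrt{dn}),\qquad \|\Lambda\|_1=\Big(\frac2\pi+o_P(1)\Big)\sqrt{dn}.$$

The first estimate proves (2). The second proves the upper bound on the advantage, because $\langle\hat s,\Lambda\rangle\le\|\Lambda\|_1$.

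Finally, $B\ge3\log_2n$, and $X$ has singular values of order $\sqrt n$ with high probability. The calibrated losses computed from the stored numbers therefore differ from $\Lambda$ by $o_P(\sqrt{dn})$ in $\ell_1$ norm. Their signs form an efficient attack with $\langle\hat s,\Lambda\rangle=\|\Lambda\|_1-o_P(\sqrt{dn})$. Applying (2) to this attack gives equality. ∎

## E Proof for Proposition 4.1

Assumption 1(a) is immediate from the densities and losses of the two models. With high probability, every $\|x_i\|^2\le2d$ and every $|y_i|\le n$.

**Least squares.** With high probability, the Hessian $X^\top MX$ has eigenvalues $(\frac12+o(1))n$, and $\|w^*\|=O(1)$. The formula $w^*=(X^\top MX)^{-1}X^\top My$ then gives (c). Given $(X,m)$, each $\phi_i=-r_i$ is a centered Gaussian with variance at least $1-x_i^\top(X^\top MX)^{-1}x_i\ge\frac12$. Hence $\min_i|\phi_i|\ge n^{-2}$ with high probability, which gives (d).

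**Logistic regression.** The objective is $\alpha_0n$-strongly convex, which gives (c). Comparing $L(w^*)$ with $L(0)$ gives $\|w^*\|^2\le2\log2/\alpha_0$. The same bound holds for the minimizer $w_{-i}$ obtained without record $i$, which is independent of $x_i$. Strong convexity gives $\|w^*-w_{-i}\|\le\|x_i\|/\alpha$. Therefore, with high probability,

$$\max_i|\langle w^*,x_i\rangle|\le\max_i\Big(|\langle w_{-i},x_i\rangle|+\frac{\|x_i\|^2}\alpha\Big)=O(\sqrt{\log n}).$$

So $\min_i|\phi_i|\ge e^{-O(\sqrt{\log n})}\ge1/n$, which gives (d).

**Convergence.** With high probability, both objectives have bounded condition number. Gradient descent therefore reaches distance $2^{-B}/n$ from $w^*$ in $O(B)$ steps.

For SGD, we use the following bound (Gower et al., 2019, Theorem 3.1). Suppose an average of convex $R$-smooth functions is $\kappa$-strongly convex, and the sampled gradient at its minimizer has mean squared norm $\sigma_*^2$. Then for $\lambda\le1/(2R)$,

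$$\mathbb E\|w_t-w^*\|^2\le(1-\lambda\kappa)^t\|w_0-w^*\|^2+2\lambda\sigma_*^2/\kappa .$$

In both models, with high probability $\kappa=\Omega(1)$, $R=O(n)$ and $\sigma_*^2=O(n)$. With $\lambda=4^{-B}n^{-4}$ and $t=n/\lambda$, the right side is $O(4^{-B}n^{-3})$. Markov's inequality gives (b). ∎
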